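# Testing and measuring the inexactness of side-information in inductive matrix completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Inductive matrix completion (IMC) fits an $n\times n$ low-rank matrix from a number of entries governed by the dimension $a$ of its row and column features. If the features miss the true singular subspaces by $\delta$, the fit has a bias of order $\delta$, and the user does not know $\delta$. We ask how many entries it takes to find out when the noise law is unknown.

For every matrix of bounded rank we give an explicit sample size at which one polynomial-time test detects inexact side-information. The test needs only a second-moment bound, with no incoherence or condition-number assumption. A lower bound matches this sample size up to a constant, for each matrix up to rotations that preserve the features. The cost is $a+\sqrt n/\delta^2$ when the features partly capture every factor, $\sqrt{na}$ when one side misses a factor, and $n$ when both do.

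In the first regime we also estimate $\delta^2$, the singular values of the whole matrix, and the error of IMC. From $m\le n$ entries the minimax rate is $\sqrt n/m$.

## 1 Introduction

In matrix completion, one estimates a matrix $L\in\mathbb R^{n\times n}$ of rank at most $r$ from
$$M=\mathcal P_\Omega(L+E).$$
Here $E$ is noise and $\Omega$ contains each entry independently with probability $p$, so about $m=n^2p$ entries are seen. In the inductive version, one also has orthonormal feature matrices $X,Y\in\mathbb R^{n\times a}$, with projections $P_X,P_Y$. The side-information is *exact* if $L=P_XLP_Y$. In general, with $L=U\Sigma V^\top$ the compact SVD, its inexactness and its residual are
$$\delta=\|(I-P_X)U\|\vee\|(I-P_Y)V\|,\qquad E_{\rm mis}=L-P_XLP_Y .$$

Yang and Ma (2026) show that, under incoherence conditions, IMC succeeds with $\widetilde O(a)$ entries even when $\delta>0$. The price is an extra relative error of order $\delta$. They argue heuristically that $E_{\rm mis}$ cannot be recovered at this sample size.

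Their error bound therefore depends on an unknown quantity. Held-out error does not reveal it, because it measures the estimation error plus the unknown noise variance. Fitting an ordinary completion model for comparison takes order $n$ entries, which is the cost IMC is meant to avoid. This leads to our first question.

> *How many entries are needed to detect that the side-information is inexact?*

Since real features are rarely exact, a quantitative version matters too.

> *Can $\delta$, and the resulting error of IMC, be estimated while almost all rows and columns are still unobserved?*

### 1.1 Our Contributions

We treat the rank as a constant and scale the observations to be of order one.

**The sample complexity of detection.** Theorem 1 gives a test that succeeds once $m\gtrsim m^\star(L)$, where $m^\star$ is the explicit quantity (2). Theorem 2 gives the matching lower bound. For a rank-one matrix with entries of constant order, the result reads as follows.

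| Position of the factor | Entries needed |
|---|---|
| partly captured by both $X$ and $Y$ ($\delta\le0.9$) | $a+\sqrt n/\delta^2$ |
| captured by $Y$, orthogonal to $X$ | $\sqrt{na}$ |
| orthogonal to both | $n$ |

Unlike the cost of fitting IMC, the cost of checking it grows with $n$. It is also not monotone in $\delta$: useless features are harder to expose than moderately wrong ones.

**Measuring the inexactness.** In the first regime, Theorem 3 estimates the squared sines of all principal angles, the singular values of $L$, and the loss of any estimator, at the optimal rate $\sqrt n/m$. Without side-information, even $\|L\|$ takes order $n$ entries to estimate. Inexact side-information reduces this to $a+\sqrt n$.

**Certifying the error.** With exact features, the squared error per entry can be made $O(a/m)$. Corollary 2 shows that no honest confidence set can certify less than order $\sqrt n/m$, and that $(a+\sqrt n)/m$ can be certified. So the inductive rate can be certified precisely when $a\gtrsim\sqrt n$.

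### 1.2 Related Work

**Inexact side-information.** Besides Yang and Ma (2026), imperfect features are studied by Chiang, Hsieh and Dhillon (2015). Eftekhari, Yang and Wakin (2018) give recovery guarantees in terms of the principal angles. Agarwal, Choi and Yuan (2026) estimate separately the components of a matrix explained by both, one, or neither set of covariates. We use the same four blocks. These works estimate the matrix itself. To our knowledge, no earlier result detects or measures the inexactness from $o(n)$ entries under unknown noise.

**Specification tests.** Fan, Liao and Wang (2016) test whether covariates fully explain the loadings of a fully observed factor model. Our statistic sums products of residuals from distinct columns. With a constant kernel it is essentially the random-effects statistic of Breusch and Pagan (1980). Such products also drive one-sided matrix completion (Cao, Liang and Valiant, 2023; Zhang et al., 2026). Here the right kernel is unknown and has to be learned.

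**Functionals and confidence sets.** Khetan and Oh (2019) estimate Schatten norms from sampled entries by counting short cycles, and our third kernel is of this kind. Kong and Valiant (2018) estimate the attainable accuracy of a regression before it can be fitted. Carpentier et al. (2018) show that an unknown noise variance obstructs adaptive confidence sets in ordinary completion. The square-root-of-dimension barrier for confidence balls goes back to Li (1989).

**Tools.** The lower bound uses the second-moment method (Ingster and Suslina, 2003). The algorithm borrows recursive dimension reduction from robust estimation (Lai, Rao and Vempala, 2016), and subspace iteration on fresh samples from the noisy power method (Hardt and Price, 2014).

### 1.3 Organization

Section 2 gives the model and the test. Section 3 treats detection, Section 4 treats estimation, and Section 5 lists limitations. The appendices contain the remaining proofs.

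### 1.4 Notation

We write $\|\cdot\|$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_\infty$ for the spectral, Frobenius and entrywise maximum norms, and $P^\perp=I-P$. For a matrix $B$, $\operatorname{off}(B)$ is $B$ with its diagonal set to zero, and
$$\operatorname{dil}(B)=\begin{pmatrix}0&B\\B^\top&0\end{pmatrix}.$$

An error probability $\varepsilon\in(0,0.1]$ is fixed throughout. Constants depend only on $r$ and $\varepsilon$, and on $\kappa$ where it appears.

We write $\xi=O_P(b)$ if for every $\eta>0$ there is a constant $C$, depending also on $\eta$, with $\mathbb P(\|\xi\|>Cb)\le\eta$. Each proof uses a bounded number of such estimates, so they can be made to hold together.

## 2 Problem Setup

### 2.1 Model formulation

Let $r\le a\le n/2$ and put $\tau^2=1/p=n^2/m$.

**Assumption 1.**

- (a) **(Sampling)** Each entry is observed independently with known probability $p\le(na)^{-1/2}$.
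- (b) **(Noise)** The $E_{ij}$ are independent of each other and of $\Omega$, have mean zero, and satisfy $\mathbb E(L_{ij}+E_{ij})^2\le1$.

Part (a) allows up to $n\sqrt{n/a}$ entries, and a larger sample can be thinned. Part (b) fixes the scale and holds, for example, for ratings in $[-1,1]$. The noise laws are unknown and may vary across entries. We will often use
$$|L_{ij}|\le1,\qquad \tau^2\ge\sqrt{na}\ge a\vee\sqrt n.\tag{1}$$

Let $Z=P_XLP_Y=\sum_k\sigma_ku_kv_k^\top$ be a compact SVD of the part of $L$ that the features explain. Define
$$\beta_k=\|P_X^\perp Lv_k\|\vee\|P_Y^\perp L^\top u_k\|,\qquad \beta=\|P_X^\perp LP_Y\|\vee\|P_XLP_Y^\perp\|,\qquad\gamma=\|P_X^\perp LP_Y^\perp\|.$$
The number $\beta_k$ measures how far the $k$th explained factor leaks out of the features. With $1/0=\infty$, put
$$m^\star(L)=n^2\min\left\{\min_k\Big(\frac a{\sigma_k^2}+\frac{\sqrt n}{\beta_k^2}\Big),\ \ \frac{\sqrt{na}}{\beta^2},\ \ \frac n{\gamma^2}\right\}.\tag{2}$$
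This is finite exactly when the side-information is inexact. If singular values repeat, any SVD may be used.

### 2.2 Main Algorithm: A Three-Kernel Test

Under exact side-information, the columns of $P_X^\perp M$ are independent with mean zero. The test looks for correlation between distinct columns, weighting the pairs by a kernel. There is one kernel for each term of (2).

**Algorithm 1.**

1. **Split.** Let $a_0=a$ and $a_{j+1}=\lfloor a_j/4\rfloor$, and let $J$ be the first index with $a_J\le8r$. Assign each observed entry independently to at most one fold $\Omega_j$, with probabilities
$$w_j=2^{-j-2}\ \ (0\le j\le J),\qquad w_{J+s}=\tfrac1{8r}\ \ (1\le s\le2r),\qquad w_{J+2r+1}=\tfrac14 .$$
Put $A_j=\mathcal P_{\Omega_j}(M)/(w_jp)$, and write $A$ for the last of these.

2. **Shrink.** Start from $P_0=P_X$ and $Q_0=P_Y$. For $j<J$, let $P_{j+1},Q_{j+1}$ project onto the top $a_{j+1}$ left and right singular vectors of $P_jA_jQ_j$. Put $\widehat Z=P_JA_JQ_J$, with singular vectors $\hat u_k,\hat v_k$. Singular vectors are always chosen in the ranges of $P_j$ and $Q_j$.

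3. **Iterate.** For each $\ell\le r$, let $\mathcal W_0^\ell\subset\mathbb R^{2n}$ be spanned by $(\hat u_k,0)$ and $(0,\hat v_k)$ for $k\le\ell$. Set
$$\mathcal W_s^\ell=\operatorname{dil}(P_XA_{J+s}P_Y)\,\mathcal W_{s-1}^\ell,\qquad 1\le s\le2r.$$
Let $\Pi_X$ and $\Pi_Y$ project onto the spans of the first and second halves of all vectors in all these spaces. Their ranks are at most $6r^3\wedge a$.

4. **Test.** Reject exactness if
$$\langle K,A^\top P_X^\perp A\rangle>C_{\rm test}\sqrt n\,\tau^2\|K\|_{\rm F}$$
for one of the kernels
$$K=\operatorname{off}(\Pi_Y),\qquad K=\operatorname{off}(P_Y),\qquad K=\operatorname{off}(A_0^\top P_X^\perp A_0).$$
Reject also if the same happens with the roles of rows and columns exchanged.

## 3 Detecting Inexact Side-Information

### 3.1 Main Result

**Theorem 1.** There are constants $C_{\rm test}$ and $C_{\rm sample}$ such that the following holds under Assumption 1, for arbitrary orthonormal $X,Y$.

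- (a) If the side-information is exact, Algorithm 1 rejects with probability at most $\varepsilon$, whatever the rank of $L$.
- (b) If $\operatorname{rank}L\le r$ and $m\ge C_{\rm sample}\,m^\star(L)$, it rejects with probability at least $1-\varepsilon$.

A lower bound must exclude tests that know $L$ in advance. Call $O_1LO_2^\top$ a *rotated copy* of $L$ if $O_1,O_2$ are orthogonal and preserve $\operatorname{col}(X)$ and $\operatorname{col}(Y)$ respectively. Rotated copies have the same singular values, principal angles and $m^\star$.

**Theorem 2.** There is a constant $c>0$ with the following property. Let $\operatorname{rank}L\le r$, and suppose one of the following holds.

- (i) **(Incoherent features)** All rows of $X$ and $Y$ have squared norm at most $\mu a/n$, and $\|L\|\le cn/(\mu\log n)$.
- (ii) **(Cluster features)** $X=Y$ consists of the normalized indicators of $a$ clusters of equal even size, $r$ divides $a$, and $\|L\|\le cn$.

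If $m\le c\,m^\star(L)$, then for every test there are a rotated copy $L_1$ of $L$ and a matrix $L_0$ of rank at most $r$ with exact side-information such that
$$\mathbb P_{L_1}(\text{reject})\le\mathbb P_{L_0}(\text{reject})+\varepsilon .$$
In both models the noise is independent with mean zero, and all observations lie in $[-1,1]$.

The proof is in Appendix B. The bounds on $\|L\|$ serve only to keep the rotated copies within Assumption 1(b).

The regime of main interest for IMC is the following.

**Assumption 2.** $L$ has rank $r$, its $r$th singular value is at least $n/\kappa$, and $\delta\le0.9$.

**Corollary 1.** Under Assumptions 1 and 2, $m^\star(L)\asymp a+\sqrt n/\delta^2$.

*Proof.* The singular values of $P_XU$ and $P_YV$ are at least $\sqrt{1-\delta^2}$, and $\|L\|\le n$. Hence $\sigma_k\asymp n$ for all $k\le r$, $\beta\asymp\delta n$, and $\gamma\le\delta n$.

The $u_k$ and $v_k$ span the column spaces of $P_XU$ and $P_YV$, so $\beta/\sqrt r\le\max_k\beta_k\le\beta$. The first term of (2) is therefore of the stated order. The other two are $\gtrsim\sqrt{na}/\delta^2\ge(a+\sqrt n/\delta^2)/2$. ∎

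**Meaning of the three terms.** The first term pays $a/\sigma_k^2$ to learn one factor within the features and $\sqrt n/\beta_k^2$ to see it leak. The second searches all $a$ feature directions at once, and the third uses no feature directions. The scale $\sqrt n$ is the sample size at which two entries first share a row.

**Identically distributed noise.** Theorem 2 uses noise laws that vary across entries. The $\sqrt n/\delta^2$ barrier persists for i.i.d. noise of unknown law.

To see this, let both feature spaces contain $\mathbf 1$, let $g$ be a vector of random signs, and let $h\le1$. Compare two models:

- $L_1=\frac14(\mathbf 1+hg)\mathbf 1^\top$ with $N(0,\frac14)$ noise. Here $\delta\asymp h$ with high probability.
- $L_0=\frac14\mathbf 1\mathbf 1^\top$ with noise density $f=\frac12(f_++f_-)$, where $f_\pm=N(\pm\frac h4,\frac14)$.

We have $f_\pm/f=1\pm\tanh(hx)$ and $\rho:=\int\tanh^2(hx)f(x)\,dx\le h^2$. The rows are independent, so
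$$1+\chi^2=\Big[\tfrac12(1+p\rho)^n+\tfrac12(1-p\rho)^n\Big]^n\le\exp\big(m^2h^4/(2n)\big).$$
The two models are thus indistinguishable when $m\ll\sqrt n/h^2$.

### 3.2 Analysis

Three lemmas are needed, and all are proved in Appendix A. The first controls the statistic for any learned kernel.

**Lemma 1.** Let $P$ be a fixed orthogonal projection with $\operatorname{rank}(PL)\le r$. Let $K$ be symmetric, with zero diagonal, and determined by the folds before the last. Then
$$\langle K,A^\top PA\rangle=\langle K,L^\top PL\rangle+O_P\big(\sqrt n\,\tau^2\|K\|_{\rm F}+\tau\|PLK\|_{\rm F}\big).$$

The second shows that Step 2 locates the explained part without a logarithmic loss.

**Lemma 2.** If $\operatorname{rank}L\le r$, then $\mathbb E\|\widehat Z-Z\|_{\rm F}\lesssim\tau\sqrt a$.

The main difficulty is that Lemma 2 does not suffice. At the optimal sample size, $\hat v_k$ approximates $v_k$ only to constant accuracy. Its error may point along a factor that is too weak to learn but leaks far more than $v_k$ does, and the two leaks may cancel.

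Running subspace iteration until this error disappears would take logarithmically many folds. Instead we show, by a Cayley–Hamilton argument, that the cancellation cannot persist through $2r$ iterations.

**Lemma 3.** If $\operatorname{rank}L\le r$ and $\sigma_k\ge C\tau\sqrt a$ for a large enough constant $C$, then with probability at least $1-\varepsilon/2$,
$$\beta_k\lesssim\|P_X^\perp L\Pi_Y\|+\|P_Y^\perp L^\top\Pi_X\|+\beta/\sqrt a .$$

**Proof of Theorem 1.** Write $P=P_X^\perp$ and $\Gamma=L^\top PL$. Every statement below has a transposed version. Under exact side-information $PL=0$, so Lemma 1 gives part (a) for a large enough $C_{\rm test}$.

For part (b), first consider a kernel $K=\operatorname{off}(\Pi)$, where $\Pi$ is a projection of rank $q$ with $1\le q\le a$. Let $b=\|PL\Pi\|_{\rm F}$. Since $\Gamma_{jj}\le n$,
$$\langle K,\Gamma\rangle\ge b^2-nq,\qquad\|PLK\|_{\rm F}\le b+\sqrt{nq},\qquad\|K\|_{\rm F}\le\sqrt q .$$
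By (1), $nq\le\sqrt{nq}\,\tau^2$. Lemma 1 then bounds the statistic below by $b^2-O_P(\sqrt{nq}\,\tau^2+\tau b)$. So there is a constant $C_1$ such that, outside an event of probability $\varepsilon/2$, the test rejects whenever one of its projection kernels satisfies
$$b^2\ge C_1\sqrt{nq}\,\tau^2.\tag{3}$$

If $\beta^2\ge C_1\sqrt{na}\,\tau^2$, then (3) holds for $\Pi=P_Y$ or for its transposed counterpart, and we are done. Assume the contrary, and take $C_{\rm sample}\ge C_1$. Then the minimum in (2) is attained by its first or third term.

*First term.* For some $k$ we have
$$\sigma_k^2\ge C_{\rm sample}\,a\tau^2,\qquad \beta_k^2\ge C_{\rm sample}\sqrt n\,\tau^2 .$$
Also $\beta^2/a\le C_1\sqrt n\,\tau^2$. For large $C_{\rm sample}$, Lemma 3 therefore gives (3) for $\Pi_Y$ or $\Pi_X$, whose ranks are at most $6r^3$.

*Third term.* Let $g=\|PL\|\ge\gamma$ and $\eta=n\tau^2/g^2\le1/C_{\rm sample}$. Write the third kernel as $K=\operatorname{off}(\Gamma)+\Xi$.

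The entries of $A_0-L$ are independent, with mean zero and variance at most $4\tau^2$. The moment bounds (6) of Appendix A give, for every fixed matrix $B$,
$$\mathbb E\langle B,\Xi\rangle^2\lesssim\nu^2\|B\|_{\rm F}^2,\qquad\nu:=\sqrt n\,\tau^2+\tau g\le2g^2\sqrt{\eta/n}.$$
Apply this to $B=\Gamma$, to the $n^2$ coordinate matrices, and to the matrices $ve_j^\top$ with $v$ in an orthonormal basis of the row space of $PL$. We obtain
$$\langle\Gamma,\Xi\rangle=O_P(\nu g^2),\qquad\|\Xi\|_{\rm F}=O_P(n\nu),\qquad\|PL\Xi\|_{\rm F}=O_P(\sqrt n\,\nu g).$$
Moreover $\|\operatorname{off}(\Gamma)\|_{\rm F}^2\ge g^4-n\operatorname{tr}\Gamma\ge(1-r\eta)g^4$. Hence
$$\langle K,\Gamma\rangle\ge g^4-O_P(\sqrt\eta\,g^4),\qquad\|K\|_{\rm F}=O_P(\sqrt n\,g^2),\qquad\|PLK\|_{\rm F}=O_P(g^3).$$
Both the rejection threshold and the error term of Lemma 1 are $O_P(n\tau^2g^2+\tau g^3)=O_P(\sqrt\eta\,g^4)$. For large $C_{\rm sample}$, the test rejects with probability at least $1-\varepsilon$. ∎

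## 4 Measuring the Inexactness

### 4.1 Setup

Let $\widehat U,\widehat V$ hold the top $r$ singular vectors of $\widehat Z$. They need not be accurate. As soon as $\widehat U^\top L\widehat V$ is invertible, $L\widehat V$ spans the column space of $L$ exactly, and
$$L=L\widehat V\,(\widehat U^\top L\widehat V)^{-1}\,\widehat U^\top L.\tag{4}$$

Define the $r\times r$ matrices
$$S=\frac{\widehat U^\top L\widehat V}n,\qquad G_X=\frac{\widehat V^\top L^\top L\widehat V}{n^2},\qquad H_X=\frac{\widehat V^\top L^\top P_X^\perp L\widehat V}{n^2},$$
and define $G_Y,H_Y$ by exchanging rows and columns. By (4), the following identities hold.

- The squared sines of the principal angles between $\operatorname{col}(L)$ and $\operatorname{col}(X)$ are the eigenvalues of $G_X^{-1/2}H_XG_X^{-1/2}$. The same holds for $Y$.
- The nonzero squared singular values of $L/n$ are the eigenvalues of $G_Y^{1/2}S^{-\top}G_XS^{-1}G_Y^{1/2}$.
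- $\|E_{\rm mis}\|_{\rm F}^2/n^2=\operatorname{tr}(S^{-\top}G_XS^{-1}G_Y)-\operatorname{tr}\big(S^{-\top}(G_X-H_X)S^{-1}(G_Y-H_Y)\big)$.

We estimate $S$ by replacing $L$ with $A$. We estimate $G_X$ and $H_X$ by replacing $L^\top PL$ with $\operatorname{off}(A^\top PA)$, and likewise $G_Y$ and $H_Y$. We then substitute into the identities. Because these are exact, the error of $\widehat U,\widehat V$ causes no bias, and $a$ does not enter the rate.

### 4.2 Main Result

**Theorem 3.** Suppose Assumptions 1 and 2 hold and $C(a+\sqrt n)\le m\le n$, for a large enough constant $C$.

- (a) With probability at least $1-\varepsilon$, the following are all estimated with error $O(\sqrt n/m)$: the squared sines of the principal angles (including $\delta^2$), the singular values of $L/n$, and $\|E_{\rm mis}\|_{\rm F}^2/n^2$.
- (b) The same accuracy is attainable for the loss $\|\widetilde L-L\|_{\rm F}^2/n^2$ of any estimator $\widetilde L$ that uses only the folds before the last and has $\|\widetilde L\|_{\rm F}\le n$.
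- (c) For the cluster features of Theorem 2(ii) and large enough $\kappa$, every estimator of $\delta^2$, of $\|L\|/n$, or of $\|E_{\rm mis}\|_{\rm F}^2/n^2$ has error $\gtrsim\sqrt n/m$ with probability at least $0.4$ on some instance.

**Corollary 2.** Under the same conditions, there is a Frobenius ball that, with probability at least $1-\varepsilon$, contains $L$ and has squared radius
$$O\Big(n^2\Big[\delta^2+\frac{a+\sqrt n}m\Big]\Big).$$
It is computed without knowing $\delta$.

Conversely, in the setting of Theorem 3(c), consider any confidence set with coverage at least $0.9$ on all instances. On some instance with exact side-information, its squared Frobenius diameter is $\gtrsim n^2\cdot\sqrt n/m$ with probability at least $0.7$.

The proofs are in Appendix C.

**Comparison with ordinary completion.** Apply Theorem 2(ii) to a rank-one matrix of norm $cn$ that is orthogonal to both feature spaces. In its proof $L_0=0$. So without useful features, $\|L\|/n$ cannot be estimated consistently from $o(n)$ entries. With any features that have $\delta\le0.9$, it is enough that $m\gg a+\sqrt n$.

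## 5 Discussion

We have determined, up to constants, how many entries it takes to detect inexact side-information and to measure it. Three limitations remain.

- **Growing rank and rectangular shapes.** The constants in Lemma 3 are exponential in $r$. We have treated only square matrices with equal feature dimensions.
- **More knowledge of the noise.** The lower bounds use the fact that the noise law is unknown and that the noise may be as large as the signal. If the noise variance is known, held-out error estimates the loss directly and the $\sqrt n$ barrier disappears. We have not determined the rate under a small known upper bound on the variance.
- **Practical calibration.** The thresholds come from Chebyshev's inequality and are conservative. We report no experiments.

## A Proofs of Lemmas 1–3

### A.1 Preliminaries

The folds are disjoint and hence slightly dependent. Let $\pi_j=p\sum_{t<j}w_t$, so that $\pi_j\le p\le3/4$. Given the earlier folds, an unused entry falls in fold $j$ with probability $w_jp/(1-\pi_j)$. Therefore
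$$A_j=L+D_j+N_j,\qquad(D_j)_e=L_e\Big(\frac{\mathbf 1\{e\text{ is in no earlier fold}\}}{1-\pi_j}-1\Big),\tag{5}$$
where:

- $D_j$ has independent mean-zero entries of variance at most $4p$, and $D_0=0$;
- given the earlier folds, $N_j$ has independent mean-zero entries of variance at most $4\tau^2/w_j$.

Let $N$ be any $n\times n$ matrix with independent mean-zero entries of variance at most $v$. Expanding the squares gives
$$\begin{gathered}\mathbb E\langle B,N\rangle^2\le v\|B\|_{\rm F}^2,\qquad\mathbb E\|B_1NB_2\|_{\rm F}^2\le v\|B_1\|_{\rm F}^2\|B_2\|_{\rm F}^2,\\ \mathbb E\langle K,N^\top PN\rangle^2\le2nv^2\|K\|_{\rm F}^2.\end{gathered}\tag{6}$$
In the last bound $P$ is a projection and $K$ is symmetric with zero diagonal. No fourth moments appear, because the quadratic form $P\otimes K$ has zero diagonal.

By (1) and (6),
$$\mathbb E\|P_XD_jP_Y\|_{\rm F}^2\le4pa^2\le4\tau^2.\tag{7}$$

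### A.2 Proof of Lemma 1

Write $A=L+D+N$ as in (5). The error equals
$$\langle K,N^\top PN\rangle+2\langle PLK,N\rangle+2\langle PDK,N\rangle+2\langle PLK,D\rangle+\langle K,D^\top PD\rangle .$$
We use $np^2\le1$ throughout.

Condition on the earlier folds and apply (6). The first three terms are, in order,
$$O_P(\sqrt n\,\tau^2\|K\|_{\rm F}),\qquad O_P(\tau\|PLK\|_{\rm F}),\qquad O_P(\tau\|D\|_{\rm F}\|K\|_{\rm F}).$$
For the third, note that $\mathbb E\|D\|_{\rm F}^2\le4n^2p\le4n\tau^2$.

Let $R$ project onto $\operatorname{col}(PL)$. The fourth term is at most $2\|PLK\|_{\rm F}\|RD\|_{\rm F}$ in absolute value, and $\mathbb E\|RD\|_{\rm F}^2\le4rnp\le4r\tau^2$.

The fifth is at most $\|K\|_{\rm F}\|\operatorname{off}(D^\top PD)\|_{\rm F}$ in absolute value, and $\mathbb E\|\operatorname{off}(D^\top PD)\|_{\rm F}^2\le16n^3p^2\le16n\tau^4$. ∎

### A.3 Proof of Lemma 2

Put $Z_j=P_jLQ_j$ and $F_j=P_j(D_j+N_j)Q_j$. Then $Z_0=Z$, $Z_{j+1}=P_{j+1}Z_jQ_{j+1}$, and $\widehat Z=Z_J+F_J$.

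Fix $j<J$, and let $s_i(\cdot)$ denote the $i$th singular value. Since $Z_j$ has rank at most $r$ and $a_{j+1}+1-r\ge a_j/8$, Weyl's inequality gives
$$\|(Z_j+F_j)Q_{j+1}^\perp\|=s_{a_{j+1}+1}(Z_j+F_j)\le s_{a_{j+1}+1-r}(F_j)\le\sqrt{8/a_j}\,\|F_j\|_{\rm F}.$$

Let $R_j$ project onto $\operatorname{col}(Z_j)$. It has rank at most $r$ and is determined by the earlier folds. Writing $Z_j=R_j(Z_j+F_j)-R_jF_j$, we get
$$\|Z_jQ_{j+1}^\perp\|_{\rm F}\le\sqrt{8r/a_j}\,\|F_j\|_{\rm F}+\|R_jF_j\|_{\rm F}.$$
The symmetric bound holds for $\|P_{j+1}^\perp Z_j\|_{\rm F}$. By (6) and (7),
$$\mathbb E\|Z_j-Z_{j+1}\|_{\rm F}\lesssim\tau\sqrt{a_j/w_j}+\tau\lesssim2^{-j/2}\tau\sqrt a+\tau .$$

Because $a_J\le8r$, the same bound with $j=J$ holds for $\mathbb E\|F_J\|_{\rm F}$. Sum over $j$ and use $J+1\lesssim\sqrt a$. ∎

### A.4 Proof of Lemma 3

**Choosing a gap.** Set $\sigma_i=0$ for $i>\operatorname{rank}Z$. Let $\ell\ge k$ be the first index with $\sigma_{\ell+1}\le\sigma_\ell/4$. Then $\ell\le r$ and $\sigma_\ell\ge4^{-r}\sigma_k$.

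Write
$$\operatorname{dil}(Z)=T\Lambda T^\top+H,$$
where the columns of $T$ are the eigenvectors $(u_i,\pm v_i)/\sqrt2$ for $i\le\ell$. Thus $HT=0$, $\|H\|\le\sigma_\ell/4$ and $\|\Lambda^{-1}\|=1/\sigma_\ell$.

Let $R$ project onto $P_X\operatorname{col}(L)\oplus P_Y\operatorname{row}(L)$, a space of dimension at most $2r$. Define
$$B(x,y)=(P_X^\perp LP_Yy,\ P_Y^\perp L^\top P_Xx).$$
Then $\|B\|=\beta$, $BR=B$, $RT=T$ and $RH=HR=H$.

**Normalized bases.** We construct bases $W_s$ of $\mathcal W_s^\ell$ with
$$T^\top W_s=I,\qquad\|W_s-T\|\le1.\tag{8}$$
Taking $C$ large makes each of the boundedly many events below as likely as we wish.

By Lemma 2 we may assume $\|\widehat Z-Z\|\le\sigma_\ell/10$. Wedin's $\sin\Theta$ theorem then bounds the sine of the largest angle between $\mathcal W_0^\ell$ and $\operatorname{col}(T)$ by $0.1/(0.9-0.25)$. Its tangent is less than $1$, which gives $W_0$.

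Suppose $W_{s-1}$ has been constructed. It is determined by the folds before $J+s$ and has norm at most $2$. Let $F_s=\operatorname{dil}(P_X(A_{J+s}-L)P_Y)$. By (5), (6) and (7),
$$F_sW_{s-1}=O_P(\tau\sqrt a),\qquad RF_sW_{s-1}=O_P(\tau).\tag{9}$$
We may therefore assume $\|F_sW_{s-1}\|\le\sigma_\ell/4$. Then $G=\Lambda+T^\top F_sW_{s-1}$ satisfies $\|G^{-1}\|\le4/(3\sigma_\ell)$. Set
$$W_s=(\operatorname{dil}(Z)+F_s)W_{s-1}G^{-1}.$$
We have $T^\top W_s=I$, and
$$W_s-T=\big[H(W_{s-1}-T)+(I-TT^\top)F_sW_{s-1}\big]G^{-1}$$
has norm at most $2/3$. This proves (8).

**A linear recursion.** Multiplying the definition of $W_s$ by $G$ and rearranging gives
$$W_s\Lambda=T\Lambda+HW_{s-1}+(I-W_sT^\top)F_sW_{s-1}.$$
Let $z=(u_k,v_k)/\sqrt2$, let $z_s$ be the corresponding column of $W_s$, and put $t_s=Rz_s-z$. Apply $R$ to that column of the last display. Using $T^\top=T^\top R$ and the second bound in (9),
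$$t_s=(H/\sigma_k)\,t_{s-1}+O_P(\tau/\sigma_k).$$
Hence $t_s=(H/\sigma_k)^st_0+O_P(a^{-1/2})$ for $s\le2r$.

**Removing the weak factors.** The symmetric matrix $H/\sigma_k$ has at most $2r-1$ distinct eigenvalues $\lambda$, all in $[-\frac14,\frac14]$. Let
$$f(x)=\prod_\lambda\frac{x-\lambda}{1-\lambda}=\sum_sf_sx^s .$$
Then $f(1)=1$, $f(H/\sigma_k)=0$ and $\sum_s|f_s|\le(5/3)^{2r}$. It follows that
$$\sum_sf_sRz_s=z+O_P(a^{-1/2}).$$

Now apply $B$. We have $\|Bz\|\ge\beta_k/\sqrt2$. Each $z_s$ has norm at most $2$, and its two halves lie in the ranges of $\Pi_X$ and $\Pi_Y$. So
$$\|BRz_s\|=\|Bz_s\|\le2\big(\|P_X^\perp L\Pi_Y\|+\|P_Y^\perp L^\top\Pi_X\|\big),$$
and the lemma follows. ∎

## B Proof of Theorem 2

**Decomposition.** Call $k$ *strong* if $\sigma_k^2>2ca\tau^2$. The hypothesis $m\le c\,m^\star(L)$ implies
$$\beta_k^2\le2c\sqrt n\,\tau^2\ \text{ for strong }k,\qquad\beta^2\le c\sqrt{na}\,\tau^2,\qquad\gamma^2\le cn\tau^2.\tag{10}$$
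Let $Z_{\rm s}=\sum_{k\text{ strong}}\sigma_ku_kv_k^\top$.

Choose orthonormal $x_1,\dots,x_r\in\operatorname{col}(X)$ that begin with the $u_k$ and whose span contains $P_X\operatorname{col}(L)$. Choose orthonormal $x_{r+1},\dots,x_{2r}\perp\operatorname{col}(X)$ whose span contains $P_X^\perp\operatorname{col}(L)$. Choose $y_1,\dots,y_{2r}$ in the same way for $Y$.

There are three types of index. Put $d_i=1$ for strong $i$, $d_i=a$ for the other $i\le r$, and $d_i=n$ for $i>r$. Then
$$L-Z_{\rm s}=\sum_{i,j\le2r}\theta_{ij}x_iy_j^\top,\qquad\theta_{ij}^2\le2c\tau^2\sqrt{d_id_j}.\tag{11}$$
Indeed, for $i,j\le r$ the only nonzero coefficients are the $\sigma_k$ that are not strong. The remaining coefficients are bounded by (10).

**Random rotations.** We draw $O_1$ as follows, and $O_2$ independently in the same way.

- In case (i), $O_1$ is Haar distributed on $\operatorname{col}(X)$ and, independently, on its complement.
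- In case (ii), divide the clusters into $r$ equal groups and pair up the coordinates within each cluster. For $k\le r$, both $O_1x_k$ and $O_1x_{r+k}$ are unit vectors of constant modulus supported on group $k$. The first has an independent random sign on each cluster. The second has an independent pattern $\pm(1,-1)$ on each pair. Extend $O_1$ to an orthogonal map preserving $\operatorname{col}(X)$.

Put $L_0=O_1Z_{\rm s}O_2^\top$, $L_1=O_1LO_2^\top$ and $\Delta=L_1-L_0$.

In case (i), concentration on the sphere shows that all $O_1x_i$ and $O_2y_j$ have maximum norm $O_P(\sqrt{\mu\log n/n})$. In case (ii) their maximum norm is $\sqrt{r/n}$. So for small $c$, the event
$$\mathcal G=\{\|L_0\|_\infty\vee\|\Delta\|_\infty\le\tfrac12\}$$
has probability at least $1-\varepsilon/4$.

**The two models.** Let $\bar\Delta=\Delta\,\mathbf 1\{\|\Delta\|_\infty\le\frac12\}$. In both models an observed entry equals $(L_0)_{ij}\pm\frac12$, independently across entries. The plus sign has probability $\frac12$ under $\mathbb P_0$ and $\frac12+\bar\Delta_{ij}$ under $\mathbb P_1$. On $\mathcal G$, the observations lie in $[-1,1]$ and have means $L_0$ and $L_1$.

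**Second moment.** Condition on $O_1x_k$ and $O_2y_k$ for all strong $k$. This fixes $L_0$. Let $(O_1',O_2')$ be a conditionally independent copy of $(O_1,O_2)$. The $\chi^2$ divergence of the mixture of the $\mathbb P_1$ from $\mathbb P_0$ satisfies
$$1+\chi^2=\mathbb E\prod_{i,j}\big(1+4p\bar\Delta_{ij}\bar\Delta'_{ij}\big)\le\mathbb E\exp\big(4p\,|\langle\Delta,\Delta'\rangle|\big).$$

Put
$$\xi_{ii'}=\sqrt{d_i}\,\langle O_1x_i,O_1'x_{i'}\rangle,\qquad\zeta_{jj'}=\sqrt{d_j}\,\langle O_2y_j,O_2'y_{j'}\rangle .$$
These vanish unless their two indices have the same type. By (11),
$$p\,|\langle\Delta,\Delta'\rangle|\le c\sum_{i,i',j,j'}(\xi_{ii'}^2+\zeta_{jj'}^2).$$

Each $\xi_{ii'}$ and $\zeta_{jj'}$ has conditional sub-Gaussian norm bounded in terms of $r$:

- For strong indices, it is at most $1$ in absolute value.
- In case (i), the other inner products are coordinates of a uniform unit vector. The dimension is at least $a/(r+1)$ when $d_i=a$, and at least $n/2$ when $d_i=n$.
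- In case (ii), the other inner products are zero, or are averages of $a/r$ or $n/(2r)$ independent signs.

By Hölder's inequality, $\chi^2\lesssim c$ for small $c$. Hence, for any test and small enough $c$,
$$\mathbb E\big[\mathbb P_1(\text{reject})-\mathbb P_0(\text{reject})\big]\le\varepsilon/4 .$$
Since $\mathbb P(\mathcal G)\ge1-\varepsilon/4$, some realization in $\mathcal G$ has $\mathbb P_1(\text{reject})-\mathbb P_0(\text{reject})\le\varepsilon$. ∎

## C Proofs of Theorem 3 and Corollary 2

**Theorem 3(a).** Assumption 2 gives $\sigma_r\ge0.19\,n/\kappa$. By Lemma 2, $\|\widehat Z-Z\|=O_P(n\sqrt{a/m})$.

Since $nS=\widehat U^\top Z\widehat V$, the smallest singular value of $S$ is at least $(\sigma_r-2\|\widehat Z-Z\|)/n$. For large $C$ this exceeds $0.1/\kappa$ with probability at least $1-\varepsilon/2$.

We have $G_X\succeq S^\top S$ and $G_Y\succeq SS^\top$, and all five matrices have norm at most $1$. Near these values, the quantities in Section 4.1 are therefore Lipschitz functions of the five matrices, with a constant depending only on $r$ and $\kappa$. It remains to bound the error in each matrix.

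For entry $(k,l)$ of $G_X$ or $H_X$, apply Lemma 1 with $P=I$ or $P=P_X^\perp$, and with
$$K=\tfrac12\operatorname{off}(\hat v_k\hat v_l^\top+\hat v_l\hat v_k^\top).$$
Here $\|K\|_{\rm F}\le1$ and $\|PLK\|_{\rm F}\le n$. Deleting the diagonal of $L^\top PL$ changes $\hat v_k^\top L^\top PL\hat v_l$ by at most $n$. The error is thus
$$O_P\Big(\frac{\sqrt n\,\tau^2+n\tau+n}{n^2}\Big)=O_P\Big(\frac{\sqrt n}m+\frac1{\sqrt m}\Big)=O_P\Big(\frac{\sqrt n}m\Big),$$
using $m\le n$. The same holds for $G_Y$ and $H_Y$.

By (6) and (7), the error in $S$ is $O_P(\tau/n)=O_P(m^{-1/2})$. Since $m\ge C\sqrt n$, all estimates lie in the Lipschitz neighbourhood with the required probability.

**Theorem 3(b).** Expand the loss as $\|\widetilde L\|_{\rm F}^2-2\langle\widetilde L,L\rangle+\|L\|_{\rm F}^2$. The first term is known, and part (a) estimates the last. Estimate the middle inner product by $\langle\widetilde L,A\rangle$. By (5) and (6), its error is
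$$O_P(n\tau+n\|D\|_{\rm F})=O_P(n\tau+n^2\sqrt p)=O_P(n\tau),$$
because $p\le1/n$. Finally, $n\tau/n^2=m^{-1/2}\le\sqrt n/m$.

**Theorem 3(c).** Let $c$ be the constant of Theorem 2 for $\varepsilon=0.1$. Take orthonormal $x_1,\dots,x_r\in\operatorname{col}(X)$, $x_{r+1},\dots,x_{2r}\perp\operatorname{col}(X)$, and $y_1,\dots,y_r\in\operatorname{col}(Y)$. Put
$$L=cn\sum_{k\le r}\big(\sqrt{1-h^2}\,x_k+h\,x_{r+k}\big)y_k^\top,\qquad h^2=\frac{\sqrt n}m .$$
Then $\beta_k=\beta=cnh$ and $\gamma=0$. So $m^\star(L)\ge m/c^2$, and Theorem 2 applies.

Since $m\ge C(a+\sqrt n)$, $h$ is small and every index is strong. Thus $L_0$ is a rotated copy of $Z$, and both $L_0$ and $L_1$ satisfy Assumption 2 with $\kappa=2/c$.

Each of the three functionals differs between $L_0$ and $L_1$ by a fixed amount of order $h^2$. Compare a given estimator with the midpoint of the two values. By Theorem 2, this test errs with probability at least $0.45$ under one of the two models. ∎

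**Corollary 2.** Let $\widetilde L$ be the projection of $\widehat Z$ onto the ball $\{\|\cdot\|_{\rm F}\le n\}$, which contains $L$. We have $\|E_{\rm mis}\|_{\rm F}^2\le\|P_X^\perp L\|_{\rm F}^2+\|LP_Y^\perp\|_{\rm F}^2\le2\delta^2n^2$. Together with Lemma 2, this gives
$$\|\widetilde L-L\|_{\rm F}^2=O_P\big(n^2(\delta^2+a/m)\big).$$
Centre the ball at $\widetilde L$. For its squared radius, take the loss estimate of Theorem 3(b) plus its error bound.

For the converse, use the matrix $L$ from the proof of Theorem 3(c). Put $\varrho=\|E_{\rm mis}\|_{\rm F}=cnh\sqrt r$. Consider the test that rejects if the confidence set contains some $L'$ with $\|L'-P_XL'P_Y\|_{\rm F}\ge\varrho$.

By coverage, it rejects with probability at least $0.9$ under $L_1$. By Theorem 2, it rejects with probability at least $0.8$ under $L_0$. So with probability at least $0.7$ under $L_0$, the set contains both $L_0$ and such an $L'$. Its diameter is then at least $\varrho$. ∎
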